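\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Skew}{\operatorname{Skew}}
\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\R}{\mathbb R}

\title{On Local Exponential Tracking for the Rigid Body and the Quadcopter without Transversal Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
A short proof is given of Chang's theorems that his controllers for the fully actuated rigid body and for the quadcopter achieve local exponential tracking. All of his admissible gains are covered. For the rigid body, the reference angular velocity is assumed bounded. For the quadcopter, as in his theorem, the reference angular acceleration and the reference thrust with its first two derivatives are also bounded, and the reference thrust has a positive lower bound. The original proof modifies the dynamics outside the rotation group and stabilizes the transversal part of the error. We use instead the fact that, by orthogonality, this part is quadratic in the error. It then goes into the remainder of a Gronwall estimate, and no transversal dynamics arise. The corresponding local results for the modified systems in Euclidean space are recovered afterwards.
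\end{abstract}

\noindent\textbf{Keywords:} tracking, exponential stability, rotation group, rigid body, quadcopter

\section{Introduction}

The attitude of a vehicle is a rotation matrix, but it is convenient to design controllers as if it were an arbitrary point of $\R^{3\times3}$. Chang \cite{Ch18} made this into a method: extend the system to the ambient space, add a term that makes the state manifold attractive, and linearize the modified system along the reference. His main results, Theorems 5 and 7 of \cite{Ch18}, say that five rigid body controllers and two quadcopter controllers obtained in this way track locally exponentially. The proofs follow the design. The added term is needed there because, without it, the ambient linearization is only neutrally stable in the directions normal to $\SO$, so the Lyapunov linearization theorem \cite[Theorem 4.13]{Kh02} does not apply; see \cite[Remark 4]{Ch18}. We show that the theorems can be proved without any differential equation for these directions.

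The argument runs as follows. Let $R$ be the attitude, $R_0$ its reference, and $Z=R_0^TR-I$. Orthogonality of $I+Z$ says that
\begin{equation}\label{eq:key}
Z+Z^T=-ZZ^T .
\end{equation}
The symmetric part of $Z$, which is the transversal state in \cite{Ch18}, is therefore of second order. Every term that contains it, in the plant or in the controller, is a quadratic remainder. For four of the seven controllers, what is left consists of stable chains of integrators. For the other three, one sum of squares is a Lyapunov function. Gronwall's inequality absorbs the remainder.

The ambient proof first appeared in \cite{Ch17}. Chang, Phogat and Choi \cite{ChPhCh19} carried it over to a PD-like controller on matrix Lie groups, again by proving stability of the transversal dynamics. The works closest to our argument are intrinsic ones. The linear attitude equation that we reach is the variational linearization of Lee, Leok and McClamroch \cite{LeLeMc11}, a technique used for tracking by Wu and Sreenath \cite{WuSr15}. Lee, Chang and Eun \cite{LeChEu17} derive an exact equation for the skew-symmetric part of $Z$ and compare its norm with that of $Z$. They treat one of the five rigid body controllers with a nonlinear Lyapunov function, and obtain a large explicit region of attraction, which we do not. Our perturbation lemma is the classical one of Perron and Bellman \cite{Be53}. Our Lyapunov function is that of \cite{Ch18,LeChEu17} completed to a sum of squares with the composite variable of Slotine and Li \cite{SlLi87}, and our quadcopter variables are those of \cite{Ch18} with the transversal terms deleted.

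Section 2 contains the statements and their proofs, none of which relies on a result of \cite{Ch18}, and Section 3 concludes. The contributions are: 1.\ a proof of both tracking theorems from two short lemmas, which dispenses with the modified system, its linearization, the transversal stability estimate and the change of coordinates that carries the transversal state; and 2.\ the removal of hypotheses that this proof does not use, such as a bound on the reference input of the rigid body and positivity of the transversal gain in the quadcopter controller. Section \ref{sec:ambient}, which is not needed for the two theorems, recovers the results of \cite{Ch18} on the modified rigid body and quadcopter systems.

\section{Main Results}

\subsection{Mathematical Preliminaries}

Vectors and matrices carry the Euclidean (Frobenius) norm, which is submultiplicative and invariant under rotations. We write $\Sym A=(A+A^T)/2$, $\Skew A=(A-A^T)/2$ and $[A,B]=AB-BA$. For $b\in\R^3$, the skew-symmetric matrix $\hat b$ is defined by $\hat b d=b\times d$. It satisfies $\|\hat b\|=\sqrt2\|b\|$ and $[\hat b,\hat d]=(b\times d)^\wedge$. A polynomial is Hurwitz if all its roots have negative real part. We call the linear system
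\[
\dot\xi_0=\xi_1,\quad\dots,\quad\dot\xi_{n-2}=\xi_{n-1},\quad
\dot\xi_{n-1}=-K_0\xi_0-\dots-K_{n-1}\xi_{n-1}
\]
a \emph{Hurwitz chain} if its characteristic polynomial $\det(\lambda^nI+\lambda^{n-1}K_{n-1}+\dots+K_0)$ is Hurwitz. Such a chain is exponentially stable.

Reference signals are smooth on $[0,\infty)$. The \emph{tracking error} $E$ is the closed-loop state minus its reference value, the difference being taken in the ambient space. Controller states are included. In particular, an integral term counts as a state with reference value zero; in \cite{Ch18} it is started at zero. A controller \emph{tracks locally exponentially} if there are $\rho_0,c_0,\alpha>0$ such that every solution with $\|E(t_0)\|<\rho_0$ at some $t_0\ge0$ exists for all $t\ge t_0$ and satisfies
\[
\|E(t)\|\le c_0e^{-\alpha(t-t_0)}\|E(t_0)\|.
\]
This is the notion called exponential tracking in \cite{Ch18}, where tracking is local by convention.

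For functions $X,Y$ of time and state, we write
\[
X\simeq Y\ \text{ if }\ \|X-Y\|\le c\|E\|^2,
\qquad
X\asymp Y\ \text{ if }\ c^{-1}\|Y\|\le\|X\|\le c\|Y\|,
\]
where the inequalities are to hold for all $t\ge0$ and all states with $\|E\|\le\rho$, for some constants $c\ge1$ and $\rho>0$. Relations $\simeq$ may be added, and multiplied by bounded matrices. We never differentiate them. A dot denotes the derivative along the nonlinear closed loop unless another system is named.

\subsection{Tracking via Linearization on the Manifold}

\subsubsection{Theory}

In the following lemma, $\xi$ may have fewer components than $E$ and need not satisfy a closed differential equation.

\begin{lemma}\label{lem:gronwall}
Let $\dot\xi=A(t)\xi$ be an exponentially stable linear system, so that its transition matrix satisfies $\|\Phi(t,t')\|\le Le^{-2\alpha(t-t')}$ for $t\ge t'\ge0$, with $L\ge1$ and $\alpha>0$. If a smooth function $\xi$ of time and closed-loop state satisfies
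\[
\xi\asymp E,\qquad \dot\xi\simeq A(t)\xi,
\]
then the controller tracks locally exponentially. The second hypothesis may be weakened to
\begin{equation}\label{eq:small}
\|\dot\xi-A(t)\xi\|\le(\alpha/L)\|\xi\|\quad\text{whenever }\|E\|\le\rho,\text{ for some }\rho>0.
\end{equation}
\end{lemma}

\begin{proof}
The two hypotheses imply \eqref{eq:small} for small $\rho$. Take $\rho$ so small that also $c^{-1}\|E\|\le\|\xi\|\le c\|E\|$ for $\|E\|\le\rho$. As long as $\|E\|\le\rho$, variation of constants shows that $h(t)=e^{2\alpha(t-t_0)}\|\xi(t)\|$ satisfies
\[
h(t)\le Lh(t_0)+\alpha\int_{t_0}^th(t')\,dt'.
\]
Gronwall's inequality gives $h(t)\le Lh(t_0)e^{\alpha(t-t_0)}$, and hence $\|E(t)\|\le c^2Le^{-\alpha(t-t_0)}\|E(t_0)\|$. If $\|E(t_0)\|<\rho/(c^2L)$, then $\|E\|$ never reaches $\rho$. The solution therefore exists, and obeys this bound, for all $t\ge t_0$.
\end{proof}

\begin{remark}
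The general linearization principle \cite[Theorem 3]{Ch18} is the case $\xi=E$, applied to the ambient system and then restricted to the invariant manifold. Indeed, it assumes that the error dynamics have an exponentially stable linearization $A(t)$ and a Jacobian that is Lipschitz uniformly in $t$, and the latter gives $\dot E\simeq A(t)E$.
\end{remark}

\subsubsection{Application to the Rigid Body System}

With inertia matrix $\mathbb I$ and torque $\tau=\mathbb Iu-\mathbb I\Omega\times\Omega$, the rigid body equations are
\begin{equation}\label{eq:rigid}
\dot R=R\hat\Omega,\qquad\dot\Omega=u,\qquad(R,\Omega)\in\SO\times\R^3 .
\end{equation}
Fix a reference solution $(R_0,\Omega_0,u_0)$ of \eqref{eq:rigid} with $\Omega_0$ bounded, and define
\[
Z=R_0^TR-I,\quad S=\Sym Z,\quad\hat z=\Skew Z,\quad\omega=\Omega-\Omega_0,\quad y=z\times\Omega_0+\omega .
\]
In \cite{Ch18}, $S$, $z$ and $\omega$ are called $Z_s$, $Z_k^\vee$ and $\Delta\Omega$. Several of the controllers have the form
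\begin{equation}\label{eq:inner}
u=u_0+\tilde u-y\times\Omega_0-z\times u_0 .
\end{equation}

\begin{lemma}\label{lem:attitude}
In any closed loop that contains \eqref{eq:rigid}, with $\Omega_0$ bounded,
\[
S\simeq0,\qquad\dot z\simeq y,\qquad(R-R_0,\omega)\asymp(z,\omega)\asymp(z,y).
\]
If $u$ has the form \eqref{eq:inner}, then also $\dot y\simeq\tilde u$.
\end{lemma}

\begin{proof}
We have $\|Z\|=\|R-R_0\|\le\|E\|$, and $\|S\|\le\frac12\|Z\|^2$ by \eqref{eq:key}. Thus $S\simeq0$, and $\|\hat z\|\le\|Z\|\le2\|\hat z\|$ when $\|Z\|\le1$. This proves the first equivalence of norms, and the second holds because $\Omega_0$ is bounded. Next,
\begin{equation}\label{eq:Zdot}
\dot Z=(I+Z)\hat\Omega-\hat\Omega_0(I+Z)
=[Z,\hat\Omega_0]+\hat\omega+Z\hat\omega
\simeq[\hat z,\hat\Omega_0]+\hat\omega=\hat y ,
\end{equation}
and the skew-symmetric part of this is $\dot z\simeq y$. Finally, under \eqref{eq:inner},
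\[
\dot y=\dot z\times\Omega_0+z\times u_0+u-u_0=\tilde u+(\dot z-y)\times\Omega_0\simeq\tilde u. \qedhere
\]
\end{proof}

The next theorem contains \cite[Theorem 5]{Ch18}, with the five controllers in the same order.

\begin{theorem}\label{thm:rigid}
If $\Omega_0$ is bounded, then each of the following controllers makes \eqref{eq:rigid} track $(R_0,\Omega_0)$ locally exponentially:
\begin{enumerate}
\item[(a)] \eqref{eq:inner} with $\tilde u=-K_Pz-K_Dy$, where $\det(\lambda^2I+\lambda K_D+K_P)$ is Hurwitz;
\item[(b)] \eqref{eq:inner} with $\tilde u=-K_Pz-K_Dy-K_I\eta$ and $\dot\eta=z$, where $\det(\lambda^3I+\lambda^2K_D+\lambda K_P+K_I)$ is Hurwitz;
\item[(c)] $u=u_0-kz-K_D\omega$;
\item[(d)] $u=u_0-kz-K_D\omega-\epsilon\,z\times\Omega_0$, where $0<\epsilon<\dfrac{4k\lambda_{\min}(K_D)}{4k+\lambda_{\max}(K_D)^2}$;
\item[(e)] $u=u_0-kz-K_D\omega+\omega\times\Omega_0$.
\end{enumerate}
In (c)--(e), $k>0$ and $K_D$ is symmetric and positive definite.
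\end{theorem}

\begin{proof}
Take $\xi=(z,y)$ in case (a) and $\xi=(\eta,z,y)$ in case (b). By Lemma \ref{lem:attitude}, $\xi\asymp E$, and $\xi$ satisfies the equations of a Hurwitz chain with $\simeq$ in place of $=$. Lemma \ref{lem:gronwall} applies.

In cases (c)--(e), take $\xi=(z,\omega)$. By the two lemmas, it suffices to prove exponential stability of the linear system $\dot z=z\times\Omega_0+\omega$, $\dot\omega=u-u_0$. Let $m=\lambda_{\max}(K_D)+\sup_t\|\Omega_0(t)\|$ in case (c), and $m=\lambda_{\max}(K_D)$ otherwise. Let
\begin{equation}\label{eq:eps}
0<\epsilon<4k\lambda_{\min}(K_D)/(4k+m^2),
\end{equation}
where in case (d) we use the given $\epsilon$. Put $s=\omega+\epsilon z$. Along the linear system,
\[
\dot s=-kz-F\omega+\theta\,s\times\Omega_0,\qquad
(F,\theta)=
\begin{cases}
(K_D-\epsilon I-\hat\Omega_0,\ 1)&\text{in case (c)},\\
(K_D-\epsilon I,\ 0)&\text{in case (d)},\\
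(K_D-\epsilon I,\ 1)&\text{in case (e)}.
\end{cases}
\]
Since $\epsilon<\lambda_{\min}(K_D)$, we have $\|F\omega\|\le m\|\omega\|$. The positive definite quadratic form $V=\frac12(k\|z\|^2+\|s\|^2)$ therefore satisfies
\[
\dot V=-\epsilon k\|z\|^2-\langle\omega+\epsilon z,F\omega\rangle
\le-\epsilon k\|z\|^2+\epsilon m\|z\|\|\omega\|-(\lambda_{\min}(K_D)-\epsilon)\|\omega\|^2 .
\]
Condition \eqref{eq:eps} says that the form on the right has negative discriminant. Hence $\dot V\le-\beta V$ for a constant $\beta>0$, as required.
\end{proof}

\begin{remark}
In \cite{Ch18} it is assumed in addition that $u_0$ is bounded, that $\epsilon<\sqrt k$ in (d), and that $K_D$ is a multiple of $I$ in (e).
\end{remark}

\subsection{Tracking for the Quadcopter System}

The quadcopter consists of \eqref{eq:rigid} and
\begin{equation}\label{eq:quad}
\ddot x=-ge_3+fRe_3,
\end{equation}
where $x\in\R^3$ is the position, $f$ is the thrust per unit mass, $g$ is a constant and $e_3=(0,0,1)$. Let $(R_0,\Omega_0,u_0,x_0,f_0)$ be a reference solution. As in \cite{Ch18}, assume that
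\begin{equation}\label{eq:ref}
\Omega_0,\ u_0,\ f_0,\ \dot f_0,\ \ddot f_0\ \text{ are bounded, and }\ f_0\ge\delta\ \text{ for a constant }\delta>0 .
\end{equation}
Put $\Delta x=x-x_0$, $\phi=f-f_0$, and
\[
A_0=f_0R_0,\qquad G=R_0\operatorname{diag}(f_0,-f_0,1).
\]
By \eqref{eq:ref}, the matrices $R_0$, $A_0$, $G$, their first two derivatives, and $G^{-1}$ are bounded.

We now write out the controller of \cite{Ch18} as a function of the state. The thrust is generated by a double integrator, so $\phi$ and $\dot\phi$ are components of $E$. For a real number $k_e$, let
\begin{align*}
S_1&=[S,\hat\Omega_0]-2k_eS,\qquad S_2=[S_1,\hat\Omega_0]+[S,\hat u_0]-2k_eS_1,\\
a&=(\phi R_0+A_0Z)e_3,\\
j&=(\dot\phi R_0+A_0\hat y+\phi\dot R_0+\dot A_0Z+A_0S_1)e_3,\\
C&=2\dot\phi\dot R_0+2\dot A_0(\hat y+S_1)+\phi\ddot R_0+\ddot A_0Z+A_0S_2 .
\end{align*}
The vectors $a$ and $j$ are the linearized acceleration and jerk errors of \cite{Ch18}. The controller is \eqref{eq:inner} with
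\begin{equation}\label{eq:law}
\begin{aligned}
(\tilde u_2,\tilde u_1,\ddot\phi)&=G^{-1}(v-Ce_3),\qquad v=-K_0\Delta x-K_1\Delta\dot x-K_2a-K_3j,\\
\tilde u_3&=-k_0z_3-k_1y_3 .
\end{aligned}
\end{equation}
Its gains are \emph{admissible} if $\det(\lambda^4I+\sum_{i=0}^3\lambda^iK_i)$ is Hurwitz and $k_0,k_1>0$. The integral version adds $-K_I\eta$ to $v$ and $-k_I\zeta$ to $\tilde u_3$, where $\dot\eta=\Delta x$ and $\dot\zeta=z_3$. Its gains are admissible if $\det(\lambda^5I+\sum_{i=0}^3\lambda^{i+1}K_i+K_I)$ and $\lambda^3+k_1\lambda^2+k_0\lambda+k_I$ are Hurwitz. The case $k_e>0$ of the next theorem is \cite[Theorem 7]{Ch18}.

\begin{theorem}\label{thm:quad}
Assume \eqref{eq:ref}. For any admissible gains and any $k_e\in\R$, the controller \eqref{eq:inner}, \eqref{eq:law} makes the quadcopter \eqref{eq:rigid}, \eqref{eq:quad} track the reference locally exponentially. The same is true of the integral version.
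\end{theorem}

\begin{proof}
Put $p=(z_2,z_1,\phi)$ and $r=(y_2,y_1,\dot\phi)$. Lemma \ref{lem:attitude} gives
\[
\dot p\simeq r,\qquad G\dot r\simeq v-Ce_3,\qquad\dot z_3\simeq y_3,\qquad\dot y_3\simeq\tilde u_3 .
\]
For constant $b\in\R^3$ and $\gamma\in\R$, we have $\hat be_3=(b_2,-b_1,0)$, and so
\[
(\gamma R_0+A_0\hat b)e_3=G\,(b_2,b_1,\gamma).
\]
The same identity therefore holds with $R_0,A_0,G$ replaced by their first or their second derivatives. Since $S,S_1,S_2\simeq0$ and $Z\simeq\hat z$, it follows that
\[
a\simeq Gp,\qquad j\simeq Gr+\dot Gp,\qquad Ce_3\simeq2\dot Gr+\ddot Gp .
\]
Let $(\xi_0,\xi_1,\xi_2,\xi_3)=(\Delta x,\ \Delta\dot x,\ Gp,\ Gr+\dot Gp)$. Then $\dot\xi_0=\xi_1$, and
\begin{align*}
\dot\xi_1&=(fR-f_0R_0)e_3=a+\phi R_0Ze_3\simeq\xi_2,\\
\dot\xi_2&=G\dot p+\dot Gp\simeq\xi_3,\\
\dot\xi_3&\simeq G\dot r+2\dot Gr+\ddot Gp\simeq v\simeq-K_0\xi_0-K_1\xi_1-K_2\xi_2-K_3\xi_3 .
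\end{align*}
Thus $(\xi_0,\dots,\xi_3)$ and $(z_3,y_3)$ satisfy the equations of two Hurwitz chains with $\simeq$ in place of $=$. As $G$, $G^{-1}$ and $\dot G$ are bounded, $(\xi_2,\xi_3)\asymp(p,r)$. Hence $(\xi_0,\dots,\xi_3,z_3,y_3)\asymp E$ by Lemma \ref{lem:attitude}, and Lemma \ref{lem:gronwall} applies. For the integral version, place $\eta$ and $\zeta$ at the heads of the two chains.
\end{proof}

\begin{remark}
For small initial errors the thrust stays positive, because $f\ge\delta-\|E\|$. The proof also shows that $S$, $S_1$ and $S_2$ can be deleted from the controller. The first line of \eqref{eq:law} then becomes $(\tilde u_2,\tilde u_1,\ddot\phi)=-G^{-1}\big(\sum_iK_i\xi_i+2\dot Gr+\ddot Gp\big)$.
\end{remark}

\subsection{The Modified Systems in Euclidean Space}\label{sec:ambient}

The two tracking theorems are now proved. On the way to them, \cite{Ch18} also treats the systems in which $\dot R=R\hat\Omega$ is replaced by
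\begin{equation}\label{eq:modified}
\dot R=R\hat\Omega-k_eR(R^TR-I),\qquad R\in\R^{3\times3},\quad\det R>0,\quad k_e>0 .
\end{equation}
These can be handled with one more observation: the matrix $N=(RR^T)^{-1}-I$ obeys an exact linear equation. It comes from the logistic equation for the Gram matrix, which Gao, Vary, Ablin and Absil \cite[Proposition 6]{GaVaAbAb22} used for landing flows in optimization. Part 1 below contains \cite[Theorem 2]{Ch18}.

\begin{theorem}\label{thm:ambient}
1. Let $\Omega$ be continuous on $[0,\infty)$, let $\det R(0)>0$, and let $\sigma$ be the least singular value of $R(0)$. Then the solution of \eqref{eq:modified} exists for all $t\ge0$, the function $d(t)=\|R(t)^TR(t)-I\|$ is nonincreasing, and
\[
\operatorname{dist}(R(t),\SO)\le d(t)\le\max\{1,\sigma^{-2}\}\,e^{-2k_et}\,d(0).
\]

2. Under the hypotheses of Theorems \ref{thm:rigid} and \ref{thm:quad}, with $k_e>0$, local exponential tracking also holds for the kinematics \eqref{eq:modified}. The initial matrix $R$ need not be orthogonal.
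\end{theorem}

\begin{proof}
1. Since $\hat\Omega$ is skew-symmetric, $P=RR^T$ satisfies $\dot P=-2k_e(P-I)P$. Hence
\begin{equation}\label{eq:N}
\dot N=-P^{-1}\dot PP^{-1}=-2k_eN .
\end{equation}
The singular values of $R$ thus obey $\sigma_i(t)^{-2}-1=e^{-2k_et}(\sigma_i(0)^{-2}-1)$, and move monotonically toward $1$. So $R$ stays in a compact subset of $\{\det R>0\}$, the solution is global, and $d^2=\sum_i(1-\sigma_i^2)^2$ is nonincreasing. The bound on $d$ follows from
\[
1-\sigma_i(t)^2=\frac{\sigma_i(t)^2}{\sigma_i(0)^2}\,e^{-2k_et}\,(1-\sigma_i(0)^2).
\]
The orthogonal polar factor of $R$ lies in $\SO$, at distance $(\sum_i(1-\sigma_i)^2)^{1/2}\le d$ from $R$.

2. Let $D=R_0^T(P-I)R_0$. Near the reference, $D=O(\|N\|)$ and $N=O(\|E\|)$. Identity \eqref{eq:key} becomes $2S=D-ZZ^T$, and $\dot Z$ in \eqref{eq:Zdot} gains the term $-k_eD(I+Z)$. These are the only changes to the computations above. With the same $\xi$ and $A$ as before, they now give
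\[
(\xi,N)\asymp E,\qquad\|\dot\xi-A\xi\|\le c\,(\|E\|^2+\|N\|)\quad\text{for small }\|E\|.
\]
Let $L,\alpha$ be the constants of Lemma \ref{lem:gronwall} for $A'=\operatorname{diag}(A,-2k_eI)$, and put $\xi'=(\xi,\mu N)$ with $\mu=2cL/\alpha$. Then $\xi'\asymp E$, and by \eqref{eq:N},
\[
\|\dot\xi'-A'\xi'\|\le c\|E\|^2+\frac{\alpha}{2L}\|\xi'\| .
\]
So $\xi'$ satisfies \eqref{eq:small} for small $\rho$, and Lemma \ref{lem:gronwall} applies.
\end{proof}

\section{Conclusion}

The local exponential tracking theorems of \cite{Ch18} follow from the orthogonality identity \eqref{eq:key}, elementary linear stability and Gronwall's inequality, for all the gains and references allowed there. Transversal stabilization plays no part in the proof for a physical rigid body or quadcopter, whose attitude never leaves $\SO$. It matters when the matrix $R$ can leave $\SO$, and its effect is then described exactly by \eqref{eq:N}.

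\end{document}
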